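# Limits of Inference from Linked Loci in the Coalescent with Recombination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population size history is usually inferred from genomes under Markov approximations to the coalescent with recombination. Numerical work with these approximations suggests that loci separated by recombination events are about as informative as independent loci. We ask whether this remains true in the model being approximated. Given two histories that differ on an interval in the past, we study the Bayes error rate based on $J$ local genealogies. For pairwise data from independent loci, the SMC or the SMC′, it is $\exp\{-\Theta(J)\}$. For consecutive loci in the ancestral recombination graph it is $\exp\{-\Theta(J/\log J)\}$, for every sample size. The loss comes from a rare event in which the whole ancestry of the observed region collapses into one lineage. We bound the probability of this event with an explicit constant that does not depend on how far apart the histories are, and we give a classifier that attains the optimal order.

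## 1. Introduction

The genealogies along a chromosome record past changes in effective population size. Their joint law is given by the ancestral recombination graph (ARG) [8, 10], whose likelihood is intractable. Widely used methods such as [14] replace it with the sequentially Markov coalescent (SMC) [16] or its refinement, the SMC′ [15].

Limits on what any method can recover may be expressed through the Bayes error rate for choosing between two histories. Kim et al. [12] bounded this rate for independent loci, and Johndrow and Palacios [11] computed it exactly in several cases. The latter authors also simulated consecutive loci under the SMC′ and found them nearly as valuable as the same number of independent loci.

Here we make this comparison under the ARG itself, as the number of loci grows. The two kinds of data turn out to differ in order: $J$ consecutive loci achieve the error rate of $\Theta(J/\log J)$ independent loci. In particular, the Chernoff exponent per locus is zero under the ARG, although it is positive under both Markov approximations.

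## 2. Coalescent models with recombination

Time runs backward from the present. Let $N(t)$ be the effective population size, $\lambda(t)=1/N(t)$, and $\Lambda(t)=\int_0^t\lambda$. We assume that $\lambda$ is piecewise continuous and that $0<\lambda_-\le\lambda\le\lambda_+<\infty$.

We sample $n\ge2$ chromosomes, each a copy of $[0,\infty)$. A *particle* $(z,i)$ is site $z$ of chromosome $i$. The ARG partitions the particles into *lineages*. At time zero each chromosome is a lineage, and two kinds of event then occur.

- Each pair of lineages merges at rate $\lambda(t)$.
- Each lineage is cut at rate one per unit of sequence length. A cut at $x$ separates its particles to the left of $x$ from those to the right.

Setting the recombination rate to one only fixes the unit of length. Write $\mathcal F_t$ for the history up to time $t$. The restriction of the process to a set of particles is Markov and follows the same rules [13, Section 2]. This also holds for a set chosen at a stopping time.

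Let $Y_t(z)$ be the number of lineages carrying site $z$. A cut at $x$ is a *breakpoint* if the lineage carries some, but not all, of the $n$ particles at $x$. Breakpoints in $[0,R]$ are therefore created at rate
$$\int_0^R Y_t(z)\,\mathbf 1\{Y_t(z)>1\}\,dz. \tag{2.1}$$
Order them as $\zeta_1<\zeta_2<\cdots$ and put $\zeta_0=0$. The $j$th *locus* is $[\zeta_{j-1},\zeta_j)$. The data are the timed genealogies and endpoints of the first $J$ loci. As in the SMC′ model of [11], a breakpoint need not change the genealogy.

For $n=2$, the SMC and SMC′ make the successive coalescent times a Markov chain. Given the current time $x$, a branch is detached at a uniform time $u\in(0,x)$.

- In the SMC it rejoins at rate $\lambda$, and the time of rejoining is the new coalescent time.
- In the SMC′ it rejoins at rate $2\lambda$ before $x$ and at rate $\lambda$ afterward. If it rejoins before $x$, then with probability $1/2$ it meets its former branch and the coalescent time remains $x$.

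In both models, the locus lengths given the times have a law that does not involve $N$. Observing the endpoints thus leaves the experiments of [11] unchanged.

## 3. Bayes error rates in the sequentially Markov coalescent

Following [11], we compare
$$H_1: N(t)=aN_0,\qquad H_2: N(t)=bN_0,\qquad T\le t\le T+S, \tag{3.1}$$
where $a\ne b$, $T>0$, $S>0$, and the histories agree outside $[T,T+S]$. Let $\mathcal E_J$ be the smallest misclassification probability achievable from $J$ loci under equal priors. Positive constants $c,C$ may depend on the histories and on $n$, and may change from line to line.

Our benchmark is the following. All proofs are in the appendices.

**Theorem 3.1.** *Let $n=2$ in problem (3.1). For independent loci, for the SMC, and for the SMC′,*
$$e^{-CJ}\le\mathcal E_J\le e^{-cJ}$$
*for all large $J$.*

Within the Markov models, then, a linked locus is worth a constant multiple of an independent one. This agrees with the simulations in [11].

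## 4. Bayes error rates in the ancestral recombination graph

Let
$$L_n(t)=\int_0^t\mathbf E\big[Y_s(0)\mathbf 1\{Y_s(0)>1\}\big]\,ds$$
be the expected branch length of one genealogy up to time $t$. For example, $L_2(t)=2\int_0^te^{-\Lambda(s)}ds$.

**Theorem 4.1.** *For problem (3.1) under the ARG, with any fixed $n\ge2$,*
$$\mathcal E_J\ge\exp\Big\{-(\Gamma_n+o(1))\frac{J}{\log J}\Big\},\qquad \Gamma_n=\frac{\pi^2}{4}\inf_t\frac{N(t)}{L_n(t)},$$
*where the infimum is over the continuity points of $N$ in $(0,T)$.*

The constant does not involve $a$, $b$ or $S$. The proof applies to any two histories that agree before $T$, and hence also to sequence data generated on the $J$ loci. If $N\equiv1$ before $T$, then $\Gamma_2=\pi^2/\{8(1-e^{-T})\}$.

The responsible event is as follows. Up to a time $t<T$ the ancestry of $[0,R]$ behaves normally and produces about $RL_n(t)$ breakpoints. All its lineages then merge into one within a very short time. Afterward, the genealogies on $[0,R]$ carry no information about $[T,T+S]$.

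We show that this collapse has probability at least
$$\exp\Big\{-\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{N(t)R}{\log R}\Big\}.$$
It relies on mergers between lineages that carry distant parts of the chromosome, which the Markov approximations forbid.

To obtain a matching order, we use a classifier that limits the influence of each merger. For a pair of chromosomes, let $X(z)$ be the coalescent time at $z$. Write $|\cdot|$ for length, and set
$$U_t(R)=|\{z\le R:X(z)>t\}|,$$
$$\hat\lambda(R)=\frac{\sum_{T<\tau\le T+S}\min\big(|\{z\le R:X(z)=\tau\}|,\,L\big)}{\int_T^{T+S}U_t(R)\,dt}. \tag{4.1}$$
This is the usual ratio of events to exposure, with each event capped at $L$.

**Theorem 4.2.** *For problem (3.1) under the ARG, with any fixed $n\ge2$, there is $c>0$ such that*
$$\mathcal E_J\le\exp\{-cJ/\log J\}$$
*for all large $J$. The bound is attained by comparing (4.1) with the two hypothesized rates, using $L=C\log J$ and a pair and a length $R$ selected from the data.*

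Together the theorems give $-\log\mathcal E_J\asymp J/\log J$. To reach error probability $\alpha\to0$, one needs order $\log(1/\alpha)$ independent loci, but order $\log(1/\alpha)\log\log(1/\alpha)$ consecutive loci.

It matters that the data are indexed by loci. On a region of fixed length $R$, two chromosomes merge before any cut, and before $T$, with probability of order $1/R$. This trivial event makes the error at least $c/R$ in all three linked models. Fixing $J$, as in [11], removes it.

## 5. Comparison with previous results

The bounds of [12], the exact formulas of [11], and the minimax bounds of [19] concern independent loci or sites. For linked loci, Wilton et al. [20] showed that the SMC′ closely approximates the ARG for two-locus quantities. Terhorst [18] proved that the pairwise SMC and SMC′ forget their starting point geometrically in the number of loci, and at rate $1/R$ in sequence length. Depperschmidt et al. [3] proved mixing of the genealogies along the genome under the ARG. We know of no earlier determination of the order of the error exponent under the ARG.

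The scale $R/\log R$ appears in the simulations of Wiuf and Hein [21] for the number of ancestors of a chromosome. Lambert et al. [13] proved that the ancestor of the left endpoint contributes a length of order $\log R$. These describe typical behavior, and our proofs do not use them.

They do suggest an interpretation of the constant. Kingman's coalescent started from infinity has about $2/\tau$ lineages at a small time $\tau$, and has only one with probability $\exp\{-(\pi^2/2+o(1))/\tau\}$; see [4] for related large deviations. Taking $2/\tau=N(t)R/\log R$ gives our collapse exponent.

Several of our tools are classical:

- the explicit solution of the single-crossover recombination equation [2];
- Fisher's angular transformation of allele frequencies;
- the duality between the ARG and the Wright–Fisher diffusion [5, 9];
- the variational definition of capacity;
- hazard estimation by counting processes [1].

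The main new step for Theorem 4.2 is Lemma C.1. It shows that recombination increases a capacity with kernel $1/|z-z'|$ by enough to offset the variance produced by genetic drift.

## 6. Discussion

The SMC′ can describe neighboring genealogies accurately and still give the wrong order for the best achievable error exponent. Under the ARG, no classifier has exponentially small error in the number of consecutive loci, however different the histories are.

The effect concerns small error probabilities. We have not quantified the $o(1)$ in Theorem 4.1, and our results do not contradict the comparisons made in [11] for $J\le35$. We have also not shown that $-(\log J/J)\log\mathcal E_J$ converges. Whether its limit is $\Gamma_n$ when $N$ is continuous at $T$ from the left and no smaller just after $T$ remains open.

## Appendix A. Proof of Theorem 3.1

If all $J$ coalescent times are less than $T$, the likelihood ratio is one. In each model, given that the previous times are less than $T$, the next is less than $T$ with probability bounded away from zero. This gives the lower bound.

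The Bayes error is at most the Hellinger affinity of the two laws. For independent loci the affinity is the $J$th power of a number less than one.

For the Markov models, let $P_1,P_2$ be the transition kernels, and let $P_*=\sqrt{P_1P_2}\le(P_1+P_2)/2$ be their geometric mean as measures. Put $\beta=\lambda_-/2$ and $V(x)=e^{\beta x}$. The time taken to rejoin is dominated by an exponential variable of rate $\lambda_-$, and the chain stays in place with probability at most $1/2$. Therefore
$$P_*V(x)\le\tfrac12V(x)+\frac{2(e^{\beta x}-1)}{\beta x}\le\tfrac34V(x)+C_0.$$

Choose $A\ge T+S$ with $V(A)\ge8C_0$. For $x\le A$,
$$P_i(x,(A,\infty))=\frac1x\int_0^x\exp\Big\{-k\int_u^x\lambda_i-\int_x^A\lambda_i\Big\}\,du,$$
where $k=1$ for the SMC and $k=2$ for the SMC′. The two integrands are ordered, and their difference is bounded below when $u\le T$. Hence $P_*1\le1-c$ on $(0,A]$.

Let $W=1+\varepsilon V$ with $\varepsilon C_0\le c/2$. Treating $x\le A$ and $x>A$ separately gives $P_*W\le rW$ for some $r<1$. Since $V$ is integrable at the first locus, the affinity is at most $Cr^{J-1}$. ∎

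## Appendix B. Proof of Theorem 4.1

**Proposition B.1.** *Fix $n$, $t$, $h>0$ and $\nu$, and suppose that $\lambda\ge\lambda_0$ on $[t,t+h]$. Suppose that at time $t$ the sets of sites in $[0,R]$ carried by the lineages consist of at most $\nu R$ intervals in total. Then every site of $[0,R]$ has a single ancestor at time $t+h$ with conditional probability at least*
$$\exp\Big\{-\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{R}{\lambda_0\log R}\Big\},$$
*uniformly over such states.*

*Proof.* There are finitely many breakpoints in $[0,R]$. It therefore suffices to prove the bound uniformly over finite sets of sites and then let these sets become dense. Fix such a set, and let $B_1,\dots,B_K$ be the nonempty sets of sites carried by the lineages.

**Step 1: a test function.** For $u>0$ and $0<y<1$, put $f(x)=y+(1-y)e^{-x}$ and $q=(1-y)/y$. Define
$$g(B)=y\prod_{\text{gaps }d\text{ of }B}f(ud),\qquad H=\prod_{i=1}^Kg(B_i),$$
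where the gaps are the distances between consecutive sites and $g(\emptyset)=1$.

A gap $d$ is cut at rate $d$, and the cut replaces $f(ud)$ by $y$. Since $d\{y-f(ud)\}=\partial_uf(ud)$, cuts contribute exactly $\partial_uH$ to the generator. Mergers contribute
$$\lambda H\sum_{i<j}\{\rho(B_i,B_j)-1\},\qquad \rho(B,B')=\frac{g(B\cup B')}{g(B)g(B')}.$$

Fix $A>0$. Call a site a *head* of $B_i$ if it is the leftmost site or follows a gap longer than $A/u$. Let $m$ be the total number of heads.

**Step 2: mergers.** Put $k(x)=(e^{-|x|}-e^{-A/2})^+$. We claim that
$$\rho(B_i,B_j)-1\ge q\sum_{p,p'}k(u(p-p')), \tag{B.1}$$
where $p$ and $p'$ range over the heads of $B_i$ and $B_j$ respectively.

Adding a site to $B$ multiplies $g(B)$ by $f(x)f(x')/f(x+x')$. Here $x/u$ and $x'/u$ are the distances to its nearest neighbors in $B$, taken to be infinite when absent. By log-convexity of $f$, this factor is nonincreasing in $x$ and $x'$. Consequently $\rho$ is increasing in both sets, and $\rho\ge1$.

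We may thus discard all sites except the pairs of heads with $u|p-p'|<A/2$. These pairs are disjoint and occur in order along the line. Let their scaled distances be $x_1,\dots,x_r$, with $r\ge1$. The gap between successive pairs is at most the corresponding gap of the first set, and every gap of the second set exceeds $A/u$. Hence
$$\rho\ge\frac{f(x_1)}y\prod_{l=2}^r\frac{f(x_l)}{f(A)}
=(1+qe^{-x_1})\prod_{l=2}^r\Big(1+\frac{q(e^{-x_l}-e^{-A})}{1+qe^{-A}}\Big)
\ge1+q\sum_{l=1}^r(e^{-x_l}-e^{-A}).$$
This proves (B.1).

The function $k$ is convex on $[0,\infty)$, so it is a positive mixture of the functions $(l-|x|)^+$ with $l\le A/2$. For any $m$ points $x_p\in[0,uR]$, Cauchy–Schwarz gives
$$\sum_{p,p'}(l-|x_p-x_{p'}|)^+=\int\#\{p:x_p\in[s,s+l]\}^2\,ds\ge\frac{m^2l^2}{uR+l}.$$
Distinct heads of one lineage contribute nothing to $\sum k$, and the diagonal contributes at most $m$. With $\kappa_A=\int_{\mathbb R}k$, we obtain
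$$\lambda\sum_{i<j}\{\rho(B_i,B_j)-1\}\ge\frac{\lambda_0q}{2}\Big(\frac{\kappa_Am^2}{uR+A}-m\Big). \tag{B.2}$$
Note that $\kappa_A\to2$ as $A\to\infty$.

**Step 3: varying the parameters.** Fix $\varepsilon>0$. Starting at time $t$, let $u$ decrease at speed $1+\varepsilon$ from $u_1=(\log R)^{-3}$ to $u_0=(\log R)/R$. This takes time $o(1)$.

Put $\theta_0=(\log R)^{-2/3}$ and $y=\sin^2\theta$, where $\theta$ is linear in $\log u$, equal to $\pi/2-\theta_0$ at $u_1$ and to $\theta_0$ at $u_0$. Then
$$\omega:=u\frac{d\theta}{du}\sim\frac{\pi}{2\log R},\qquad \frac1y\frac{dy}{du}=\frac{2\omega\sqrt q}{u}.$$
The drift of $H$, divided by $H$, is the left side of (B.2) plus
$$-\varepsilon\,\partial_u\log H-(1+\varepsilon)\frac{2\omega\sqrt q}{u}\,y\,\partial_y\log H. \tag{B.3}$$
Writing $x=ud$ for the scaled gaps,
$$-u\,\partial_u\log H=\sum_{\rm gaps}\frac{(1-y)xe^{-x}}{f(x)},\qquad
y\,\partial_y\log H=K+\sum_{\rm gaps}\frac{y(1-e^{-x})}{f(x)}.$$

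In the last sum, a gap with $x>A$ contributes at most one. A gap with $x\le A$ contributes at most $e^A/q$ times its term in the first sum. Thus
$$y\,\partial_y\log H\le m+(e^A/q)(-u\,\partial_u\log H).$$
Since $\omega/\sqrt q\le\omega/\theta_0\to0$, for large $R$ expression (B.3) is at least $-2(1+\varepsilon)\omega\sqrt q\,m/u$.

Uniformly along the path we have $uR\to\infty$ and $q=o(\omega\sqrt q/u)$. Adding (B.2) and minimizing the resulting quadratic in $m$ bounds the relative drift below by
$$-(1+o(1))\frac{2(1+\varepsilon)^2\omega^2R}{\lambda_0\kappa_Au}.$$
Integrating over time, with element $|du|/(1+\varepsilon)$, gives
$$\mathbf E H_{\rm end}\ge H_{\rm start}\exp\Big\{-(1+o(1))\frac{(1+\varepsilon)\pi^2R}{2\kappa_A\lambda_0\log R}\Big\}. \tag{B.4}$$

At the start, use $f(x)\ge e^{-x}$ for gaps inside the intervals of the hypothesis, and $f(x)\ge y$ for the other gaps. This gives
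$$H_{\rm start}\ge(\cos^2\theta_0)^{\nu R}e^{-nu_1R}=e^{-o(R/\log R)}.$$
At the end, $H_{\rm end}\le y_0^K$, where $y_0=\sin^2\theta_0=o(1/\log R)$.

**Step 4: the remaining lineages.** With $j$ lineages, the next merger comes no later than an exponential clock of rate $\lambda_0\binom j2$. The next cut comes no earlier than an independent clock of rate $jR$.

Put $R'=2R/\lambda_0$. The merger clock wins at all of $j=K,\dots,2$ with probability
$$\prod_{j=1}^{K-1}\frac{j}{j+R'}\ge y_0^K(1-y_0)^{R'+1}.$$
The inequality follows by keeping one term of $\sum_l\binom{l+R'}{l}y_0^l=(1-y_0)^{-R'-1}$.

Given these wins, the expected time used is at most $\sum_{j\ge2}\{\lambda_0\binom j2+jR\}^{-1}=o(1)$. So with conditional probability at least $1/2$, a single lineage is reached before $t+h$. From then on each site has one ancestor.

The required probability is therefore at least $\frac12(1-y_0)^{R'+1}\mathbf E H_{\rm end}$. Apply (B.4), and then let $\varepsilon\to0$ and $A\to\infty$. ∎

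*Proof of Theorem 4.1.* Fix a continuity point $t\in(0,T)$ and a small $\varepsilon>0$. Set $R=J/\{(1-2\varepsilon)L_n(t)\}$.

The integral of (2.1) up to time $t$ has mean $RL_n(t)$ and is at most $ntR$. It therefore exceeds $(1-\varepsilon)RL_n(t)$ with probability at least $\varepsilon L_n(t)/(nt)$. The number of breakpoints created by time $t$ differs from this integral by a martingale of variance at most $ntR$.

The number of intervals carried by the lineages increases by single steps at rate at most $nR$. It follows that, with probability bounded away from zero, at time $t$ there are at least $J$ breakpoints in $[0,R]$ and at most $2ntR$ intervals.

Now apply Proposition B.1 with $t+h<T$. On the resulting event $E$, all of the first $J$ loci and their genealogies are determined by the history before $T$. That history has the same law under both hypotheses, so $\mathcal E_J\ge\mathbf P(E)/2$. Let $h,\varepsilon\to0$ and optimize over $t$. ∎

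## Appendix C. Proof of Theorem 4.2

Lemmas C.1–C.3 show that well-spaced particles usually occupy different lineages. Lemmas C.4 and C.5 turn this into estimates for the observed sequence. All constants can be chosen to work under both hypotheses.

### C.1. A capacity inequality

Let $z_\alpha$, $\alpha\in I$, be finitely many distinct points. Put $Q_{\alpha\alpha}=0$ and $Q_{\alpha\beta}=\lambda_+/(2|z_\alpha-z_\beta|)$. Suppose the row sums of $Q$ are at most $\kappa$, and let $\gamma>0$ satisfy $\gamma\kappa\le1/10$. For $v\in[0,\gamma]^I$ define
$$\operatorname{Cap}(v)=\max_\mu\Big\{2\sum_\alpha\mu_\alpha-\sum_\alpha\frac{\mu_\alpha^2}{v_\alpha}-\mu^{\mathsf T}Q\mu\Big\},\qquad G(v)=\sum_\alpha v_\alpha-\operatorname{Cap}(v),$$
where $\mu_\alpha=0$ whenever $v_\alpha=0$. Write $v|_xv'$ for the vector equal to $v$ to the left of $x$ and to $v'$ to the right.

**Lemma C.1.** *The function $G$ is smooth, with $0\le G\le\gamma^2\kappa|I|$ and $0\le\partial_\alpha G\le2\gamma\kappa$. Moreover,*
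$$\int\big[\operatorname{Cap}(v|_xv')+\operatorname{Cap}(v'|_xv)-\operatorname{Cap}(v)-\operatorname{Cap}(v')\big]dx
\ge\frac{\lambda_+}{2}\Big[\{\operatorname{Cap}(v)-\operatorname{Cap}(v')\}^2-\gamma^2|I|\Big].$$

*Proof.* The objective is strictly concave. Its maximizer solves $\mu_\alpha=v_\alpha\{1-(Q\mu)_\alpha\}$ and is smooth in $v$. This equation gives, in turn, $\|Q\mu\|_\infty\le1/9$, then $\mu\ge0$, and then $\mu\le v$ and $0\le Q\mu\le\gamma\kappa$.

Substitution gives $\operatorname{Cap}(v)=\sum_\alpha\mu_\alpha$, and the envelope theorem gives $\partial_\alpha\operatorname{Cap}=\{1-(Q\mu)_\alpha\}^2$. The bounds on $G$ follow.

Let $\mu,\mu'$ be the maximizers for $v,v'$, and let $\Delta=\mu-\mu'$. Use $\mu|_x\mu'$ and $\mu'|_x\mu$ as trial vectors for $v|_xv'$ and $v'|_xv$. All terms cancel except the interactions across $x$, so the integrand is at least
$$2\sum_{z_\alpha<x<z_\beta}Q_{\alpha\beta}\Delta_\alpha\Delta_\beta.$$
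Integration over $x$ cancels the distance in $Q_{\alpha\beta}$ and leaves $\frac{\lambda_+}2\{(\sum\Delta_\alpha)^2-\sum\Delta_\alpha^2\}$. Finally, $\sum\Delta_\alpha=\operatorname{Cap}(v)-\operatorname{Cap}(v')$ and $|\Delta_\alpha|\le\gamma$. ∎

### C.2. Well-spaced particles

The *deficit* of a finite set of particles is their number minus the number of lineages they occupy.

**Lemma C.2.** *Let $0<y\le1/2$. At time $s$, choose at most $m$ particles, at most two per site, on sites at least $\ell$ apart. Suppose each lineage carries at most two of them, and never two from the same site. If*
$$\ell\delta\ge3\log(1/y),\qquad \sigma:=\lambda_+\Big\{\delta+\frac{5(1+\log m)}{\ell}\Big\}\le\frac{y^7}{60},$$
*then their deficit $D$ at time $s+\delta$ satisfies $\mathbf E[y^{-D}\mid\mathcal F_s]\le e^{5ym}$.*

*Proof.* **Step 1: duality.** Let $Z_r$, $0\le r\le\delta$, be the Wright–Fisher diffusion with recombination on haplotypes $h$, which assign $0$ or $1$ to each chosen site [9]. It is a process of probability measures, and for each function $\phi$,
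$$dZ_r(\phi)=\int\mathbf E_{h,h'}\big[\phi(h|_xh')-\phi(h)\big]dx\,dr+dM_r(\phi).$$
Here $h,h'$ are independent draws from $Z_r$. The continuous martingale $M(\phi)$ is linear in $\phi$, with
$$d\langle M(\phi)\rangle_r=\lambda(s+\delta-r)\operatorname{Var}_{Z_r}(\phi)\,dr.$$
Let $Z_0$ give mass $y$ to the all-one haplotype and $1-y$ to the all-zero haplotype.

Write $h^B=\prod_{z\in B}h_z$. Itô's formula for $\prod_BZ_r(h^B)$ reproduces the generator of the lineage process. Hence
$$\mathbf E[y^{-D}\mid\mathcal F_s]=\mathbf E\prod_B\frac{Z_\delta(h^B)}{y^{\#B}}, \tag{C.1}$$
where $B$ ranges over the site sets of the initial lineages.

Introduce an index $\alpha$ for each site and for each initial lineage with two particles. Let $B_\alpha$ be the corresponding set of sites, $z_\alpha$ its leftmost site, and $d_\alpha$ its diameter. Put
$$\psi_\alpha(r)=e^{-d_\alpha(\delta-r)},\qquad M_\alpha(r)=\int_0^r\psi_\alpha\,dM(h^{B_\alpha}).$$
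Let $\tau_\alpha$ be the first time $M_\alpha$ reaches $y^3$. Call $\alpha$ *large* if $\tau_\alpha\le\delta$.

**Step 2: few indices are large.** Fix a family $I$ of indices with distinct $z_\alpha$. Lemma C.1 applies with $\kappa=\lambda_+(1+\log m)/\ell$ and $\gamma=y^3/(2\sigma)$. Set
$$v_\alpha(r,h)=\gamma\psi_\alpha(r)\mathbf 1\{r<\tau_\alpha\}(1-h^{B_\alpha}),$$
$$\Phi_r=\gamma\sum_{\alpha\in I}M_\alpha(r\wedge\tau_\alpha)+Z_r\big(G(v(r,\cdot))\big).$$
Because $M(1)=0$, the martingale part of $d\Phi_r$ is $-dM_r(\operatorname{Cap}(v))$. Its quadratic variation grows at rate at most $\lambda_+\operatorname{Var}_{Z_r}\operatorname{Cap}(v)$.

The vector $v(r,h|_xh')$ differs from $v(r,h)|_xv(r,h')$ only at indices whose two sites straddle $x$. At such an index the difference is at most $\gamma\psi_\alpha$. By Lemma C.1 and symmetry in $h,h'$, recombination therefore contributes a drift of at most
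$$-\frac{\lambda_+}2\operatorname{Var}_{Z_r}\operatorname{Cap}(v)+\frac{\lambda_+\gamma^2|I|}{4}+2\gamma^2\kappa\sum_\alpha d_\alpha\psi_\alpha.$$
The time dependence of $\psi_\alpha$ adds at most another $2\gamma^2\kappa\sum d_\alpha\psi_\alpha$. The jumps at the times $\tau_\alpha$ can only decrease $G$.

The variance term offsets the Itô correction in $e^{\Phi_r}$. Using $\int_0^\delta d_\alpha\psi_\alpha\le1$ and $\Phi_0\le\gamma^2\kappa|I|$, we get
$$\mathbf E e^{\Phi_\delta}\le\exp\{\gamma^2|I|(5\kappa+\lambda_+\delta/4)\}\le e^{\gamma^2\sigma|I|}.$$
If all indices in $I$ are large, then $\Phi_\delta\ge\gamma y^3|I|$. This has probability at most $\exp\{-y^6|I|/(4\sigma)\}$.

Each site is the leftmost site of at most three indices. So for an arbitrary family $I$,
$$\mathbf P(\text{all indices in }I\text{ are large})\le e^{-y^6|I|/(12\sigma)}\le e^{-5|I|/y}\le y^{5|I|}. \tag{C.2}$$

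**Step 3: bounding the product.** At a site whose index is not large, $Z_r(h_z)\le y+y^3$ for all $r$. For an initial pair $B=\{z,z'\}$ with index $\alpha$ and distance $d$,
$$Z_\delta(h^B)=ye^{-d\delta}+\int_0^\delta de^{-d(\delta-r)}Z_r(h_z)Z_r(h_{z'})\,dr+M_\alpha(\delta).$$
If none of its three indices is large, this is at most $y^4+(y+y^3)^2+y^3\le y^2(1+3y)$.

Thus each factor of (C.1) unaffected by a large index is at most $1+3y$. Every factor is at most $y^{-2}$, and a large index affects at most two factors. There are at most $2m$ indices, so (C.2) bounds (C.1) by
$$e^{3ym}\sum_Iy^{-4|I|}y^{5|I|}\le e^{3ym}(1+y)^{2m}\le e^{5ym}.\qquad∎$$

The next lemma removes the restriction on the initial lineages.

**Lemma C.3.** *Given $\varepsilon\in(0,1)$ and $w_{\max}$, there is $C_1\ge1$ with the following property. At time $s$, choose $m=2^k$ particles on distinct sites at least $\ell$ apart, grouped arbitrarily into lineages. If $w\le w_{\max}$ and $\ell w\ge C_1(1+\log m)$, their deficit satisfies*
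$$\mathbf P\Big(\int_s^{s+w}D(t)\,dt>\varepsilon mw\ \Big|\ \mathcal F_s\Big)\le e^{-m}.$$

*Proof.* Assume $k\ge1$, and number the sites from left to right. At level $j$, split them into the $2^j$ residue classes modulo $2^j$. Each class has $m_j=m/2^j$ sites, at least $2^j\ell$ apart. Let $D_j$ be the sum of the deficits of these classes, so that $D_0=D$ and $D_k=0$.

Put
$$y_j=y_02^{-j/8},\qquad \theta_j=\log(1/y_j),\qquad \delta_j=\frac{3\theta_j}{2^j\ell},$$
with $y_0\le1/3$ so small that $5\sum_j y_j\le\varepsilon/3$. For large $C_1$, we have $\sum_j\delta_j\le\varepsilon w/3$. Also, the numerical conditions of Lemma C.2 hold at every level, with parameters $(y_j,2^j\ell,\delta_j)$.

A class $\mathcal C$ at level $j$ is the union of two classes at level $j+1$. At time $t$, take from each of those two classes its leftmost particle in every lineage it meets. No lineage contains more than two of these representatives. Let $E_{\mathcal C}(t)$ be their deficit at time $t+\delta_j$. Counting lineages gives
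$$D_j(t+\delta_j)\le D_{j+1}(t)+\sum_{\mathcal C}E_{\mathcal C}(t). \tag{C.3}$$
Since $\theta_j\ge1$, Lemma C.2 gives
$$\mathbf E\big[\exp\{\theta_j(E_{\mathcal C}(t)-5y_jm_j)\}\mid\mathcal F_t\big]\le1.$$

Multiply these estimates along a progression of times in $[s,s+w]$ with step $\delta_j$. Then average over its starting point using Jensen's inequality. As $\theta_jm_j/\delta_j=m\ell/3$, the result is
$$\mathbf E\big[e^{m\ell\,\Xi_{\mathcal C}/3}\mid\mathcal F_s\big]\le1,\qquad \Xi_{\mathcal C}=\int_s^{s+w}\Big(\frac{E_{\mathcal C}(t)}{m_j}-5y_j\Big)dt.$$

Integrate (C.3), use $0\le D_j\le m$ to remove the time shift, and sum over the levels:
$$\frac1m\int_s^{s+w}D\,dt\le\frac{2\varepsilon w}{3}+\sum_{j<k}2^{-j}\sum_{\mathcal C\text{ at level }j}\Xi_{\mathcal C}.$$
The last sum is $k$ times a convex combination of the $\Xi_{\mathcal C}$. By Jensen's and Markov's inequalities, it exceeds $\varepsilon w/3$ with probability at most $\exp\{-m\ell\varepsilon w/(9k)\}$. This is at most $e^{-m}$ for large $C_1$. ∎

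### C.3. The uncoalesced sequence

Take $n=2$, fix $R$, and write $U_t=U_t(R)$. A site $z\le R$ is *open* at time $t$ if $X(z)>t$. Put
$$\Theta_L(s,w)=\sum_{s<\tau\le s+w}\min\big(|\{z\le R:X(z)=\tau\}|,L\big).$$
The constants in the next two lemmas do not depend on $R$.

**Lemma C.4.**

*(i) Given $w,\varepsilon>0$, there are $c,C$ such that, for every $\mathcal F_s$-measurable $L\ge C\log(2+U_s)$,*
$$\mathbf P\Big(\Big|\Theta_L(s,w)-\int_s^{s+w}\lambda U_t\,dt\Big|>\varepsilon U_s\ \Big|\ \mathcal F_s\Big)\le Ce^{-cU_s/L}.$$

*(ii) Given $\varepsilon\in(0,1)$, there are $\delta_*,c,C$ such that, for $0<w\le\delta_*$ and $w\le w'\le2w$,*
$$\mathbf P(U_{s+w}-U_{s+w+w'}>\varepsilon U_s\mid\mathcal F_s)\le C\exp\Big\{-\frac{cwU_s}{\log(2+wU_s)}\Big\}.$$

*Proof.* Condition on $\mathcal F_s$. Let $m$ be the largest power of two with $C_1m(1+\log m)\le wU_s$, for a sufficiently large constant $C_1$. If there is none, both bounds hold after enlarging $C$. Otherwise $m\ge cwU_s/\log(2+wU_s)$. Put $\ell=U_s/m$.

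For $\xi\in[0,\ell)$, let $F_\xi$ consist of the $m$ sites at which the open length at time $s$, measured from the left, equals $\xi,\xi+\ell,\dots,\xi+(m-1)\ell$. These sites are at least $\ell$ apart. Any set $O$ of sites open at time $s$ has
$$|O|=\int_0^\ell\#(O\cap F_\xi)\,d\xi.$$
Let $D^i_\xi(t)$ be the deficit of the particles of chromosome $i$ on $F_\xi$.

We use the following consequence of Markov's inequality. If an estimate fails with probability at most $p$ for each $\xi$, then it fails for more than a fraction $\varepsilon'$ of the offsets with probability at most $p/\varepsilon'$.

(i) For each pair $e$ of distinct lineages, let $o_e(t)$ be the length of the sites whose two particles lie in those two lineages. Then $\sum_eo_e=U_t$, and merging $e$ closes exactly these sites.

Suppose $n_e(\xi)$ of them belong to $F_\xi$. Splitting them according to which lineage carries chromosome 1 gives $\sum_e(n_e(\xi)-2)^+\le D^1_\xi$. The condition on $L$ ensures $L\ge2\ell$, so
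$$\sum_e(o_e(t)-L)^+\le\int_0^\ell D^1_\xi(t)\,d\xi.$$
By Lemma C.3 and the remark above, the time integral of the left side is at most $\varepsilon U_s/(2\lambda_+)$, except with probability $Ce^{-m}\le Ce^{-U_s/L}$.

The process $\Theta_L$ has jumps at most $L$ and compensator
$$\tilde\Theta=\int_s^{s+w}\lambda\Big\{U_t-\sum_e(o_e(t)-L)^+\Big\}dt\le\lambda_+wU_s.$$
Bernstein's inequality for martingales with bounded jumps [6, 7] gives
$$\mathbf P(|\Theta_L-\tilde\Theta|\ge x\mid\mathcal F_s)\le2\exp\Big\{-\frac{x^2}{2L(\lambda_+wU_s+x)}\Big\}.$$
Taking $x=\varepsilon U_s/2$ proves (i).

(ii) Fix $\xi$. By Lemma C.3, except with probability $2e^{-m}$ there is a first time $\tau\in[s,s+w]$ at which $D^1_\xi+D^2_\xi\le\varepsilon m/4$.

At time $\tau$, keep those open sites of $F_\xi$ whose two particles are each leftmost, within their lineage, among the particles of their own chromosome on $F_\xi$. This discards at most $\varepsilon m/4$ open sites. The retained particles meet the structural conditions of Lemma C.2.

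Choose $y$ so small that $y^{\varepsilon/4}e^{10y}\le e^{-1}$. Apply Lemma C.2 to these at most $2m$ particles, over the time $\delta=s+w+w'-\tau\in[w,3w]$. Its numerical conditions hold when $C_1$ is large and $\delta_*$ is small. The final deficit then exceeds $\varepsilon m/4$ with probability at most $e^{-m}$.

The number of retained sites that close is at most this deficit. So, except with probability $3e^{-m}$, at most $\varepsilon m/2$ sites of $F_\xi$ close during $(s+w,s+w+w']$. Averaging over $\xi$ with $\varepsilon'=\varepsilon/2$ proves (ii). ∎

Let $\mathcal A(R)=\int_0^\infty U_t(R)\,dt$. By (2.1), the breakpoint count has total compensator $2\mathcal A(R)$. The next lemma will show that a region with many breakpoints has much open sequence at time $T+S$.

**Lemma C.5.** *There are $c,C_2$ such that, for all $R$ and $J\ge2$,*
$$\mathbf P\Big(\mathcal A(R)>C_2U_{T+S}+J/8,\ \ \sup_t(t\wedge1)U_t\le2J\Big)\le2e^{-cJ/\log J}.$$

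*Proof.* Put $\eta=1/48$. Choose $\delta\le\delta_*$, where $\delta_*$ is from Lemma C.4(ii) with $\varepsilon=1/32$, such that $4\lambda_+\delta\le\eta^2$. Choose $W$ such that $2e^{-\lambda_-W}\le\eta^2$; in particular $\lambda_-W\ge4$.

Define $t_0=T+S$ and
$$t_{k-1}=\max(t_k-\delta,\,t_k/2)\quad(k\le0),\qquad t_{k+1}=t_k+W\quad(k\ge0).$$
For $k\le0$, the steps $t_k-t_{k-1}$ are comparable to $2^k$, and each is between one and two times the preceding step. Set
$$V_k=U_{t_k},\qquad \beta_k=2^{k\wedge0}V_k,\qquad \Sigma=\sum_{k\in\mathbb Z}\beta_k.$$
Then $\Sigma<\infty$ almost surely and $\mathcal A(R)\le C\Sigma$.

Call $k<0$ *bad* if $V_k\ge V_{k-1}/8$ and $V_{k+1}<3V_k/4$. Call $k>0$ *bad* if $V_k>V_{k-1}/2$. We have:

- $\beta_k\le\beta_{k-1}/4+2\beta_{k+1}/3$ for $k<0$ not bad;
- $\beta_k\le\beta_{k-1}/2$ for $k>0$ not bad;
- $\beta_k\le2\beta_{k-1}$ for every $k$.

Summation gives $\Sigma\le\frac{11}{12}\Sigma+\frac54\beta_0+2\sum_{\rm bad}\beta_{k-1}$. Hence
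$$\Sigma\le15\beta_0+24\sum_{k\text{ bad}}\beta_{k-1}. \tag{C.4}$$

Let $p_k=\mathbf P(k\text{ is bad}\mid\mathcal F_{t_{k-1}})$. Each open site closes at rate $\lambda$, so Markov's inequality gives $p_k\le\eta^2$.

The supremum condition in the lemma implies that every $\beta_k\le C_3J$, for a constant $C_3$. On $\{\beta_{k-1}\le C_3J\}$ we claim that
$$p_k\le Ce^{-c\beta_{k-1}/\log J}.$$
For $k<0$ this is Lemma C.4(ii), since badness implies $V_k-V_{k+1}>V_{k-1}/32$. For $k>0$, badness implies $\int_{t_{k-1}}^{t_k}\lambda U_t\,dt\ge2V_{k-1}$, whereas $\Theta_L(t_{k-1},W)\le V_{k-1}$. So Lemma C.4(i) applies with $\varepsilon=1/2$ and $L=C\log J$.

A weighted geometric mean of the two bounds on $p_k$ gives $p_k\le\eta e^{-\gamma\beta_{k-1}}$, with $\gamma=c/\log J$. Therefore, on $\{\beta_{k-1}\le C_3J\}$,
$$\mathbf E\big[e^{\gamma\beta_{k-1}\mathbf 1\{k\text{ bad}\}}\mid\mathcal F_{t_{k-1}}\big]\le1+\eta(1-e^{-\gamma\beta_{k-1}})\le e^{\eta\gamma\beta_{k-1}}.$$

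Badness of $k$ is determined by time $t_{k+1}$. We may thus multiply these estimates separately over even and odd $k$, omitting terms with $\beta_{k-1}>C_3J$ and using Fatou's lemma for the infinite products. Outside an event of probability $2e^{-\gamma x}$, the supremum condition then implies
$$\sum_{k\text{ bad}}\beta_{k-1}\le\eta\Sigma+2x.$$
With (C.4), this gives $\Sigma\le30\beta_0+96x$. Take $x$ to be a small multiple of $J$. ∎

### C.4. The classifier

Every breakpoint of the sample is a breakpoint for some pair of chromosomes. Hence some pair has at least $J'=\lceil J/\binom n2\rceil$ of its breakpoints in $(0,\zeta_J]$.

For a given pair, let $\mathcal N(R)$ count its breakpoints in $[0,R]$, and let $\zeta'$ be its $J'$th breakpoint. Put
$$R_{\max}=\lceil e^{c_2J/\log J}\rceil,\qquad c_1=\frac1{16C_2},\qquad L=C\log J,$$
where $c_2>0$ is chosen below and $C$ is large. Call an integer $R\le R_{\max}$ *admissible* for the pair if
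$$U_T(R)\le J'/T,\qquad U_{T+S}(R)\ge c_1J'.$$

The classifier selects any pair with an admissible $R<\zeta_J$. It returns the hypothesis whose rate, $1/(aN_0)$ or $1/(bN_0)$, is closer to $\hat\lambda(R)$. If there is no such pair, it guesses.

Fix a pair and an integer $R$. Each of the following events has probability at most $Ce^{-cJ/\log J}$, uniformly in $R$.

1. $\mathcal N(R)<J'$ and $\mathcal A(R)>J'$.
2. $\mathcal N(R)\ge J'$ and $\mathcal A(R)<J'/4$.
3. The event of Lemma C.5, with $J'$ in place of $J$.
4. $R$ is admissible and $\hat\lambda(R)$ selects the wrong hypothesis.

For events 1 and 2, use $\mathbf E\exp\{\theta\mathcal N-2(e^\theta-1)\mathcal A\}\le1$ with $\theta=-\log2$ and $\theta=\log2$. The resulting bounds are $(2/e)^{J'}$ and $(\sqrt e/2)^{J'}$.

For event 4, apply Lemma C.4(i) with $s=T$ and $w=S$, on the event $c_1J'\le U_T\le J'/T$. If $R$ is admissible, the denominator of (4.1) is at least $Sc_1J'$. Outside the exceptional event, $\hat\lambda(R)$ is then within $\varepsilon/(TSc_1)$ of the true rate. Choose $\varepsilon$ to make this less than half the difference between the two rates.

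For small $c_2$, a union bound excludes all four events, for all pairs and all $R\le R_{\max}$, except with probability $Ce^{-cJ/\log J}$.

We also need $\zeta'\le R_{\max}$. Until the first merger, the pair's lineages on $[0,R_{\max}]$ are cut at total rate $2R_{\max}$, and every cut is a breakpoint. A merger precedes the $J'$th cut with probability at most $CJ^3/R_{\max}$. So $\zeta'\le R_{\max}$ for every pair, except with probability $Ce^{-cJ/\log J}$.

Assume that none of the exceptional events occurs. Take a pair with $\zeta'\le\zeta_J$, and let $R$ be the largest integer below $\zeta'$. Then $\mathcal N(R)<J'\le\mathcal N(R+1)$, so
$$\mathcal A(R)\le J',\qquad \mathcal A(R+1)\ge J'/4.$$
Since $U_t$ is nonincreasing in $t$, we have $tU_t(R)\le J'$ for all $t$. Also $U_t(R+1)\le U_t(R)+1$. Thus $U_T(R)\le J'/T$, and the supremum condition of Lemma C.5 holds for $R+1$. It follows that
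$$U_{T+S}(R)\ge\frac{J'}{8C_2}-1\ge c_1J'$$
for large $J$. An admissible $R<\zeta_J$ therefore exists, and every admissible choice gives the correct hypothesis. This proves Theorem 4.2. ∎

## References

1. O. Aalen. Nonparametric inference for a family of counting processes. *Ann. Statist.* 6 (1978).
2. M. Baake and E. Baake. An exactly solved model for mutation, recombination and selection. *Canad. J. Math.* 55 (2003).
3. A. Depperschmidt, E. Pardoux and P. Pfaffelhuber. A mixing tree-valued process arising under neutral evolution with recombination. *Electron. J. Probab.* 20 (2015).
4. A. Depperschmidt, P. Pfaffelhuber and A. Scheuringer. Some large deviations in Kingman's coalescent. arXiv:1311.0649.
5. M. Esser, S. Probst and E. Baake. Partitioning, duality, and linkage disequilibria in the Moran model with recombination. arXiv:1502.05194.
6. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975).
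7. S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23 (1995).
8. R. C. Griffiths and P. Marjoram. An ancestral recombination graph. In *Progress in Population Genetics and Human Evolution*, Springer, 1997.
9. R. C. Griffiths, P. A. Jenkins and S. Lessard. A coalescent dual process for a Wright–Fisher diffusion with recombination and its application to haplotype partitioning. arXiv:1604.04145.
10. R. R. Hudson. Properties of a neutral allele model with intragenic recombination. *Theor. Popul. Biol.* 23 (1983).
11. J. E. Johndrow and J. A. Palacios. Exact limits of inference in coalescent models. arXiv:1711.05724.
12. J. Kim, E. Mossel, M. Z. Rácz and N. Ross. Can one hear the shape of a population history? *Theor. Popul. Biol.* 100 (2015).
13. A. Lambert, V. Miró Pina and E. Schertzer. Chromosome painting: how recombination mixes ancestral colors. arXiv:1807.09116.
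14. H. Li and R. Durbin. Inference of human population history from individual whole-genome sequences. *Nature* 475 (2011).
15. P. Marjoram and J. Wall. Fast "coalescent" simulation. *BMC Genetics* 7 (2006).
16. G. McVean and N. Cardin. Approximating the coalescent with recombination. *Philos. Trans. R. Soc. B* 360 (2005).
17. J. F. C. Kingman. The coalescent. *Stochastic Process. Appl.* 13 (1982).
18. J. Terhorst. Rates of forgetting for the sequentially Markov coalescent. arXiv:2604.20629.
19. J. Terhorst and Y. S. Song. Fundamental limits on the accuracy of demographic inference based on the sample frequency spectrum. *Proc. Natl. Acad. Sci. USA* 112 (2015).
20. P. R. Wilton, S. Carmi and A. Hobolth. The SMC′ is a highly accurate approximation to the ancestral recombination graph. *Genetics* 200 (2015).
21. C. Wiuf and J. Hein. On the number of ancestors to a DNA sequence. *Genetics* 147 (1997).
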